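# NAVE: The Minimax Rate of Variance Reduction under Inexact Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction lowers the sample complexity of nonconvex stochastic optimization from $\epsilon^{-4}$ to $\epsilon^{-3}$, but recursive estimators accumulate the errors introduced by low-rank or otherwise inexact communication. We determine how much of this accumulation is unavoidable. Suppose that each transmitted gradient or gradient difference carries an arbitrary error of size at most $\rho$. We prove that, when $k<\epsilon^2/\rho^2<k+1$ for an integer $k\ge1$, the minimax sample complexity of finding an $\epsilon$-stationary point is
$$\Theta\big(\epsilon^{-3-1/(2^k-1)}\big).$$
The optimal exponent thus descends an infinite staircase $4,\frac{10}3,\frac{22}7,\frac{46}{15},\dots$, with sharp transitions at $\epsilon=\sqrt k\,\rho$. In particular, no algorithm with $N$ samples guarantees stationarity $O(N^{-1/3})+O(\rho)$. Keeping the rate $N^{-1/3}$ amplifies the error by $\sqrt{\log_2\log N}$, and this factor is sharp, including its leading constant. The upper bound is attained by a new estimator, NAVE, which has linear speedup on heterogeneous nodes and supports Muon updates. The lower bound holds for all randomized algorithms.

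## 1 Introduction

Distributed training must cope with both gradient noise and limited bandwidth. Qin, Zhang, Liang and Liu [1] address the two together in DisMUSE, which combines Muon [2] with the STORM estimator [3]. With $K$ nodes and $T$ iterations per node, it has the variance-reduced rate $O((KT)^{-1/3})$. When the momentum is truncated to low rank every $\tau$ iterations, with residual at most $\rho$, their Theorem 3 gives the stationarity bound
$$\frac{C_\tau}{(KT)^{1/3}}+\frac{4\sqrt d\,T^{2/3}}{\tau K^{1/3}}\,\rho, \tag{1}$$
where $d$ is the smaller matrix dimension. The second term grows with the horizon, so (1) retains the fast rate only for $\rho=O(1/T)$. SGD has the slower rate $(KT)^{-1/4}$, but its error floor is $O(\rho)$ [4]. Can one algorithm have both the fast rate and the small floor? If not, what is the best trade-off?

Two difficulties stand in the way. **First**, the errors may be biased and may adapt to the run, so averaging does not remove them. **Second**, the known lower bound under mean-square smoothness [5] stops at $\epsilon^{-3}$, and going beyond it requires an instance in which error and noise hide information jointly. We resolve both, with the following contributions.

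- **An estimator with optimal error accumulation:** The Nested Audited Variance-reduced Estimator (NAVE) has $k$ levels and error floor $\sqrt k\rho$, even when the errors of all levels are aligned. With $k\approx\log_2\log(KT)$ it guarantees $O\big((KT)^{-1/3}+\rho\sqrt{\log\log (KT)}\big)$.

- **A matching lower bound:** For any accuracy below $\sqrt{k+1}\,\rho$, no randomized algorithm improves on the sample complexity of $k$-level NAVE by more than a constant factor.

- **The exact trade-off:** The two bounds determine the minimax complexity whenever $\epsilon^2/\rho^2$ is not an integer. The exponent $4$ of SGD and the exponent $10/3$ of SCSG [6] are the first two of infinitely many optimal exponents.

## 2 Related Work

**1) Variance Reduction:** SCSG [6] needs $O(\epsilon^{-10/3})$ samples. SPIDER [7], SNVRG [8] and STORM [3] need $\epsilon^{-3}$ up to logarithms, which is optimal [5]. Our nested anchors and their doubly exponential periods come from SNVRG. Tree-structured estimators have also been used to limit the accumulation of independent privacy noise [9]. The new ingredient in NAVE is a random audit that makes adversarial errors add in squares. Its analysis is an online gradient argument, similar in spirit to the recalibration of forecasts in [10].

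**2) Inexact Oracles:** Devolder, Glineur and Nesterov [11] showed that accelerated convex methods must accumulate oracle errors. Our result is a counterpart for variance reduction. Ajalloeian and Stich [4] analyze SGD with biased gradients. Shyam and Bullins [12] show that this analysis is tight, and also study higher-order and variance-reduced estimates. Their first-order lower bound has the SGD exponent and concerns accuracy up to a constant multiple of the bias. We show that, under mean-square smoothness, the value of that multiple determines the exponent. Our construction builds on the hidden chains of [5, 13].

**3) Compressed Spectral Optimization:** PowerSGD [14] and EF21-Muon [15] use error feedback, in which a sender stores its residual and transmits it later. DisMUSE-LR [1] discards the residual, and its analysis uses only the residual's size. We characterize the best guarantees of this second kind.

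## 3 Problem Statement and Preliminaries

### 3.1 Distributed Matrix-Valued Optimization

We minimize $f=\frac1K\sum_{i=1}^Kf^{(i)}$ over $\mathbb R^{m\times n}$, where $f^{(i)}(W)=\mathbb E f^{(i)}(W;\xi)$ and $f(W_0)-\inf f\le\Delta$. Let $d=\min\{m,n\}$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the spectral and nuclear norms. We use the first two assumptions of [1], and need no bound on heterogeneity.

**Assumption 1 (Mean-square smoothness).** $\mathbb E\|\nabla f^{(i)}(X;\xi)-\nabla f^{(i)}(Y;\xi)\|^2\le L^2\|X-Y\|^2$ for all $i,X,Y$.

**Assumption 2 (Bounded variance).** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent samples.

### 3.2 Inexact Communication

A *query* is a tuple $(X,Y,\beta,b)$, where $\beta\in[0,1]$ and $b$ is a positive multiple of $K$. Each node draws $b/K$ fresh samples, and the algorithm receives
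$$\frac1b\sum_{i=1}^K\sum_{l=1}^{b/K}\Big[\nabla f^{(i)}(X;\xi_{il})-\beta\nabla f^{(i)}(Y;\xi_{il})\Big]+E. \tag{2}$$
The choices $\beta=0$, $\beta=1$ and $0<\beta<1$ give a gradient, a gradient difference and a STORM increment.

**Assumption 3 (Bounded error).** Every query has $\mathbb E\|E\|^2\le\rho^2$. The error may depend on the query, its samples and the entire past, but not on future randomness.

For example, with $\tau=1$ the DisMUSE-LR momentum $M_{t+1}$ equals $\beta M_t$ plus the reply to $(W_{t+1},W_t,\beta,K)$. Here $E$ is the combined client and server truncation residual.

Let $N^\star$ be the least number of samples with which a randomized algorithm guarantees $\mathbb E\|\nabla f(\widehat W)\|\le\epsilon$ under Assumptions 1–3, in every dimension. The algorithm knows $L,\sigma,\Delta,\rho,\epsilon$. Throughout,
$$\kappa=\frac{L\Delta}{\epsilon^2},\qquad s=\max\Big\{1,\frac\sigma\epsilon\Big\},\qquad \alpha_k=1+\frac1{2^k-1}.$$
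Constants in $O_\gamma(\cdot)$ and $c_\gamma$ depend only on a margin $\gamma\in(0,1)$.

### 3.3 Key Challenges

**Challenge 1) Short Differences Accumulate Errors:** A gradient difference over a short distance needs few samples, but its error can still be $\rho$. An estimator must therefore add up only a few replies, measured at well-separated distances.

**Challenge 2) Errors Can Align:** A sum of $k$ replies can be wrong by $k\rho$. To reach $\sqrt k\rho$, the estimator must learn and remove the persistent part of its own error, using measurements that are themselves inexact.

**Challenge 3) One Budget Must Hide Many Scales:** In the lower bound, an error of size $\rho$ must keep $k+1$ orthogonal gradient components unknown, each of size nearly $\rho$. At every query, sampling noise must conceal the components that the error cannot.

## 4 NAVE: Nested Variance Reduction with Random Audits

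**1) Algorithm Description:** Fix a depth $k$ and a number $a\in(\gamma/16,\gamma/8]$ that is a power of two. Set
$$a_j=2^{-j}a,\qquad h_j=a_j^{-2},\qquad S=s^{\alpha_k},\qquad R_j=S^{1-2^{j-k}}. \tag{3}$$
These satisfy $R_0=s$, $R_k=1$ and $R_{j-1}^2/R_j=S$.

Put $\tau_0=s$ and $\tau_k=1$. For $1\le j<k$, let $\tau_j$ be the least power of two that is at least $\max\{32^{-j}R_j,h_k\}$. Let $b_j$ be $h_j\tau_{j-1}^2$ rounded up to a multiple of $K$. The number of iterations $I$ is $4\kappa/\gamma$ rounded up to a multiple of $\tau_1$.

Level $j\ge2$ has the anchor $A_t^j=W_{\tau_{j-1}\lfloor t/\tau_{j-1}\rfloor}$. The levels estimate
$$G_t^1=\nabla f(W_t),\qquad G^j_t=\nabla f(W_t)-\nabla f(A^j_t)\quad(j\ge2).$$
Write $\mathsf m_j(t)$ for a fresh measurement of $G_t^j$. It is the reply to $(W_t,W_t,0,b_1)$ if $j=1$, and to $(W_t,A_t^j,1,b_j)$ otherwise.

> **Algorithm 1 (NAVE).** For $t=0,\dots,I-1$:
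>
> 1. Set $M_t^k\leftarrow\mathsf m_k(t)$.
> 2. For $j=k-1,\dots,1$: if $\tau_j$ divides $t$, reset $C^j\leftarrow\mathsf m_j(t)$. In either case set $M_t^j\leftarrow C^j+M_t^{j+1}$.
> 3. Set $W_{t+1}\leftarrow W_t-P_t/L$, where $P_t$ is the projection of $M_t^1$ onto $\{P:\|P\|\le\epsilon\}$.
> 4. *(Audit.)* For each $j<k$ such that $\tau_j/h_j$ divides $t+1$, draw $t'$ uniformly from the latest $\tau_j/h_j$ iterations and set $C^j\leftarrow C^j+a_j\big(\mathsf m_j(t')-M^j_{t'}\big)$.
>
> Return $\widehat W$ drawn uniformly from $W_0,\dots,W_{I-1}$.

**2) Convergence Analysis:** The audit lets $C^j$ absorb the persistent error of the finer levels. As a result, each level adds only about $\rho^2$ to the mean squared error.

**Theorem 1 (Convergence of NAVE).** *Suppose Assumptions 1–3 hold, $k\ge1$ and $\sqrt k\rho\le(1-\gamma)\epsilon$. Run Algorithm 1 with depth $\min\{k,\lceil\log_2(2+\log_2s)\rceil\}$. Then $\mathbb E\|\nabla f(\widehat W)\|\le\epsilon$. The algorithm makes $O_\gamma(\kappa+s)$ queries, and its total number of samples is*
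$$O_\gamma\big(s^2+\kappa s^{\alpha_k}+K(\kappa+s)\big).$$

The proof is in Appendix A. The constants depend on neither $k$ nor the dimension. For $K\le s$ the last term is dominated, which gives linear speedup. The estimator only requires short steps, so it also supports spectral updates.

**Corollary 1 (Muon updates).** *Replace Step 3 by $W_{t+1}=W_t-\frac{\epsilon}{L\sqrt d}O_t$, where $\|O_t\|_{\rm op}\le1$ and $\langle M_t^1,O_t\rangle\ge\|M_t^1\|_*/\chi$ for some $\chi\ge1$. Under the conditions of Theorem 1, and at the same cost, $\mathbb E\|\nabla f(\widehat W)\|_*\le3\chi\sqrt d\,\epsilon$.*

Exact orthogonalization has $\chi=1$. Finite Newton–Schulz iteration has the factor $\chi=\chi_q$ of [1], under the spectral condition stated there.

**Remark 1 (Low-rank implementation).** Every query can be answered by the two-sided rank-$r$ truncation protocol of [1]. All nodes then compute the same iterates from the broadcast replies and audit indices, so no dense model is sent. In this implementation $\rho$ bounds the residuals of minibatch gradients and differences, whereas in (1) it bounds residuals of the momentum.

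## 5 A Matching Lower Bound

**1) Construction Overview:** The hard objective is a sum of $k+1$ functions on orthogonal subspaces. One is a quadratic with an unknown linear term. The others are chains at the length scales $R_1>\dots>R_k$, and chain $j$ has about $\kappa/R_j$ stages. Each stage hides one direction.

A query at scale $\nu$ has sampling noise of order $\nu$. The error erases the hidden direction of chain $j$ whenever $\nu\ll R_{j-1}$. Only the finest erased chain consumes an appreciable part of the budget, because the coarser ones hardly vary at that scale. Chain $j$ is therefore visible only through noise of order at least $R_{j-1}$, and completing it takes about $(\kappa/R_j)R_{j-1}^2=\kappa S$ samples.

**2) Complexity Analysis:** Until some chain is completed, all $k+1$ components contribute to the gradient. Appendix B turns this into the following bound.

**Theorem 2 (Lower bound).** *Let $\kappa\ge8$, $s\ge2$, $k\ge1$ and $\epsilon\le(1-\gamma)\sqrt{k+1}\,\rho$. For every $K$,*
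$$N^\star\ge c_\gamma k^{-4}\big(s^2+\kappa s^{\alpha_k}\big).$$
*This holds for identical nodes, in dimension polynomial in $\kappa,s,k$, and with $E$ a deterministic function of $(X,Y,\beta)$ satisfying $\|E\|\le\rho$. If $\epsilon<\rho$, then $N^\star=\infty$.*

**Remark 2 (Nuclear norm).** The isometry $\iota(z)=z^\top\otimes\mathrm{Id}_d/\sqrt d$ satisfies $\|\iota(z)\|_*=\sqrt d\|z\|$. Compose the hard instance with $\iota^*$ and map its errors by $\iota$. This gives the same lower bound for nuclear-norm accuracy $\sqrt d\,\epsilon$ on sufficiently wide matrices with $d$ rows. Corollary 1 is thus optimal up to the factor $3\chi$ in accuracy.

## 6 The Trade-off between Rate and Error

Choosing $\gamma$ small in Theorems 1 and 2 gives our main result.

**Theorem 3 (Minimax complexity).** *Let $\kappa\ge8$, $s\ge2$ and $K\le s$. If $k<\epsilon^2/\rho^2<k+1$ for an integer $k\ge1$, then*
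$$N^\star=\Theta\left(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{1+\frac1{2^k-1}}\right),$$
*with constants that depend only on $\epsilon/\rho$.*

| $\epsilon/\rho$ | $(0,1)$ | $(1,\sqrt2)$ | $(\sqrt2,\sqrt3)$ | $(\sqrt3,2)$ | $(2,\sqrt5)$ |
|---|---|---|---|---|---|
| $N^\star$ | $\infty$ | $\epsilon^{-4}$ | $\epsilon^{-10/3}$ | $\epsilon^{-22/7}$ | $\epsilon^{-46/15}$ |

We next restate the result in the form of (1). Fix $L,\sigma,\Delta>0$, and let $N=KT\to\infty$ with $T\ge K^2$, as in [1]. Call $(\epsilon_0,A)$ *achievable* if, for every $\rho$, some algorithm with $N$ samples guarantees $\mathbb E\|\nabla f(\widehat W)\|\le\epsilon_0+A\rho$.

**Corollary 2 (Optimal amplification).** *Fix $\gamma\in(0,1)$.*

1. *For a constant $A\in(\sqrt k,\sqrt{k+1})$ with $k\ge1$, the best achievable $\epsilon_0$ is $\Theta(N^{-1/(2+\alpha_k)})$.*
2. *$A=(1+\gamma)\sqrt{\log_2\log N}$ is achievable with $\epsilon_0=O(N^{-1/3})$.*
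3. *$A=(1-\gamma)\sqrt{\log_2\log N}$ forces $\epsilon_0\ge N^{-1/3}\exp\big(\Omega((\log N)^\gamma)\big)$.*

The rate $(KT)^{-1/3}$ therefore survives errors of size $(KT)^{-1/3}/\sqrt{\log\log(KT)}$, compared with $O(1/T)$ in (1).

The staircase also appears in the classical model in which each gradient is perturbed separately.

**Corollary 3 (Separate errors).** *Suppose a query returns the two minibatch gradients at $X$ and $Y$, computed on common samples, each with its own error of size $\rho$. Then the conclusion of Theorem 3 holds whenever $4k-3<\epsilon^2/\rho^2<4k$.*

Both corollaries are proved in Appendix C.

## 7 Conclusion

Variance reduction necessarily amplifies communication errors, and we have determined the optimal amplification at every rate between $N^{-1/4}$ and $N^{-1/3}$. The lower bound concerns guarantees that depend only on the size of the errors. It does not show that truncated SVD produces worst-case errors, and it does not cover error feedback. The integer ratios in Theorem 3 and the windows $[4k,4k+1]$ in Corollary 3 remain open.

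## Appendix

**Proof roadmap.** Lemma 1 bounds the estimation error of NAVE, and Lemma 2 converts it into stationarity without losing a constant factor. For the lower bound, Lemma 3 constructs one chain, Lemma 4 verifies the noise and error budgets, and Lemma 5 bounds the progress of any algorithm.

## A Proof of Theorem 1

Reducing the depth as in the theorem preserves the condition on $\rho$. It at most doubles $s^{\alpha_k}$, because $s^{\alpha_k}\le2s$ once $2^k\ge2+\log_2s$. We may therefore assume that the depth is $k$ and that
$$2^k\le4+2\log_2s. \tag{4}$$
Let $e_t^j=M_t^j-G_t^j$ and $\mathcal E_j=\frac1I\sum_{t<I}\mathbb E\|e_t^j\|^2$.

**Lemma 1 (Errors add in squares).** *For any rule in Step 3 that depends only on the past and satisfies $\|W_{t+1}-W_t\|\le\epsilon/L$,*
$$\sqrt{\mathcal E_1}\le(1+3a)\big(\sqrt k\rho+a\epsilon\big).$$

*Proof.* We have $\sigma\le\tau_0\epsilon$ and, for $j\ge2$, $L\|W_t-A_t^j\|\le\tau_{j-1}\epsilon$. The sampling variance of a level-$j$ measurement is thus at most $\tau_{j-1}^2\epsilon^2/b_j\le a_j^2\epsilon^2$. By Minkowski's inequality, every such measurement, including one at a random index, satisfies
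$$\mathbb E\|\mathsf m_j(t)-G_t^j\|^2\le\rho_j^2,\qquad\rho_j:=\rho+a_j\epsilon. \tag{5}$$
In particular, $\mathcal E_k\le\rho_k^2$.

Fix $j<k$ and a block of $\tau_j$ iterations that begins at a multiple $t_0$ of $\tau_j$. The periods are nested, so $G_t^j-G_t^{j+1}=G_{t_0}^j$ throughout the block. With $U=C^j-G_{t_0}^j$, we get $e_t^j=U+e_t^{j+1}$. The block consists of $h_j$ equal segments, and $U$ is constant on each.

Consider the audit that ends a segment, and put $Z=\mathsf m_j(t')-G^j_{t'}$. The audit replaces $U$ by $U^+=U+a_j(Z-e_{t'}^j)$. Since $U=e^j_{t'}-e^{j+1}_{t'}$,
$$2\langle U,Z-e^j_{t'}\rangle=\|Z\|^2-\|Z-U\|^2+\|e_{t'}^{j+1}\|^2-\|e_{t'}^j\|^2.$$
Expanding $\|U^+\|^2$ therefore gives
$$\frac{\|U^+\|^2-\|U\|^2}{a_j}\le(1+2a_j)\|Z\|^2+\|e_{t'}^{j+1}\|^2-(1-2a_j)\|e_{t'}^j\|^2.$$
The index $t'$ is drawn after the errors on the segment are determined. Hence the last two squared norms have the same expectations as their averages over the segment.

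Take expectations and average over the $h_j$ segments. The left side telescopes, and initially $\mathbb E\|U\|^2\le\rho_j^2$ by (5). Using $1/(a_jh_j)=a_j$ and averaging over blocks,
$$(1-2a_j)\mathcal E_j\le\mathcal E_{j+1}+(1+3a_j)\rho_j^2.$$
Since $\prod_j(1-2a_j)\ge1-2a$ and $a\le1/8$, we conclude that
$$\mathcal E_1\le\frac{1+3a}{1-2a}\sum_{j=1}^k\rho_j^2\le(1+3a)^2\big(\sqrt k\rho+a\epsilon\big)^2.\qquad\square$$

**Lemma 2 (One-step descent).** *Step 3 satisfies*
$$L\big(f(W_t)-f(W_{t+1})\big)\ge\epsilon\|\nabla f(W_t)\|-\tfrac12\epsilon^2-\tfrac12\|e_t^1\|^2.$$

*Proof.* Let $g=\nabla f(W_t)$ and $V=M_t^1-P_t$, so that $\langle P_t,V\rangle=\epsilon\|V\|$. Since $f$ is $L$-smooth, the left side is at least $\langle g,P_t\rangle-\frac12\|P_t\|^2$. Moreover,
$$\langle g,P_t\rangle-\tfrac12\|P_t\|^2+\tfrac12\|g-M_t^1\|^2=\tfrac12\|g-V\|^2+\epsilon\|V\|\ge\epsilon\|g\|-\tfrac12\epsilon^2.$$
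The last step uses $x^2/2\ge\epsilon x-\epsilon^2/2$ and the triangle inequality. $\square$

*Proof of Theorem 1.* Lemma 1 gives $\sqrt{\mathcal E_1}\le(1-\gamma+4a)\epsilon\le(1-\gamma/2)\epsilon$. Summing Lemma 2 and using $I\ge4\kappa/\gamma$,
$$\epsilon\,\mathbb E\|\nabla f(\widehat W)\|\le\frac{L\Delta}I+\frac{\epsilon^2+\mathcal E_1}2\le\epsilon^2.$$

Level $k$ makes one query per iteration. Level $j<k$ makes at most $2h_j$ queries per $\tau_j\ge h_k$ iterations. The total is at most $2I$ queries, so rounding the batches costs at most $2KI$ samples.

The choice of periods gives $\tau_{j-1}^2/\tau_j\le4(32^{2-j}S+h_k^2)$. Before rounding, the number of samples per iteration is therefore at most
$$\sum_{j=1}^k\frac{2h_j^2\tau_{j-1}^2}{\tau_j}\le8a^{-4}\sum_{j=1}^k16^j\big(32^{2-j}S+h_k^2\big)=O_\gamma(S+256^k)=O_\gamma(S),$$
where the last step uses (4).

Finally, $I\le4\kappa/\gamma+\tau_1$, so it suffices to show that $\tau_1S=O_\gamma(s^2)$. This also gives $\tau_1=O_\gamma(s)$, since $S\ge s$. For $k=1$ we have $\tau_1S=s^2$. For $k\ge2$, use $\tau_1\le2(R_1+h_k)$, $R_1S=s^2$, $S\le s^{4/3}$ and (4). $\square$

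*Proof of Corollary 1.* The steps have norm at most $\epsilon/L$, so Lemma 1 gives $\mathcal E_1\le\epsilon^2$. By norm duality,
$$\langle\nabla f(W_t),O_t\rangle\ge\|\nabla f(W_t)\|_*/\chi-2\sqrt d\,\|e_t^1\|.$$
With $\eta=\epsilon/(L\sqrt d)$, smoothness and telescoping give
$$\chi^{-1}\mathbb E\|\nabla f(\widehat W)\|_*\le\frac\Delta{\eta I}+\frac{L\eta d}2+2\sqrt d\,\epsilon\le3\sqrt d\,\epsilon.\qquad\square$$

## B Proof of Theorem 2

We identify matrices with vectors, take $W_0=0$ and make all nodes identical. Our errors depend only on $(X,Y,\beta)$. A query with batch $b$ can thus be simulated by $b$ single-sample queries, and it suffices to count those. Put $\zeta=\gamma/6$.

### B.1 One Chain

Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'>0$ on $(0,1)$. Let
$$\phi(r)=\int_{-\infty}^r\psi(r'+1+1/\zeta)\,\psi(3-r')\,dr'.$$
Then $0\le\phi\le2/\zeta$ and $0\le\phi'\le1$, with $\phi'=1$ on $[-1/\zeta,2]$. Hence
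$$\phi'(r)-\zeta r\ge1-2\zeta\qquad\text{for all }r\le2. \tag{6}$$

For a unit vector $u$ and a radius $B\ge1$, define
$$P_u(x)=\psi(\langle u,x\rangle-1)\,\psi\Big(2-\frac{\|x\|}B\Big),\qquad Q_u(x)=\psi\Big(\frac{\langle u,x\rangle}2-\frac14\Big)\psi\Big(2-\frac{\|x\|}B\Big).$$
Their gradients and Hessians are bounded by absolute constants. Say that $x$ *touches* $u$ if $\langle u,x\rangle\ge1/2$ and $\|x\|\le2B$. If it does not, both functions vanish near $x$.

A chain of length $\ell$ has unit *secrets* $u_1,\dots,u_\ell\in\mathbb R^D$ and $v_1,\dots,v_\ell\in\mathbb R^p$. Its variable is $z=(x,y_1,\dots,y_\ell)\in\mathbb R^D\times(\mathbb R^p)^\ell$. For constants $\Lambda,\Gamma\ge1$, put
$$\bar y_t=y_t/\Lambda,\qquad w_0=1,\qquad w_t=P_{v_t}(\bar y_t),\qquad \pi_t=w_{t-1}\prod_{i=t}^\ell(1-w_i),$$
and define
$$\begin{aligned}G(z)={}&\frac\zeta2\|x\|^2+\sum_{t=1}^\ell\Big[\frac{\Lambda\zeta}2\|\bar y_t\|^2-\Gamma Q_{v_t}(\bar y_t)\Big]\\&-\sum_{t=1}^\ell\pi_t\Big[\phi(\langle u_t,x\rangle)+\Lambda P_{u_t}(x)\,\phi(\langle v_t,\bar y_t\rangle)\Big].\end{aligned} \tag{7}$$
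We say that $z$ touches $u_t$ when $x$ does, and that $z$ touches $v_t$ when $\bar y_t$ does.

In stage $t$, the term $H_t=-\pi_t\phi(\langle u_t,x\rangle)$ pushes $x$ along $u_t$. Moving in that direction exposes $v_t$, and moving $y_t$ along $v_t$ starts the next stage.

**Lemma 3 (Properties of the chain).** *There are $\Lambda,\Gamma,B,C_0\ge1$, depending only on $\zeta$, such that:*

1. *$G$ and each $H_t$ are $C_0$-smooth, and $G(0)-\inf G\le C_0\ell$.*
2. *$\|\nabla H_t(z)-\beta\nabla H_t(z')\|\le1+\zeta$ for all $z,z'$ and $\beta\in[0,1]$.*
3. *If $z$ does not touch $v_\ell$, then $\|\nabla G(z)\|\ge1-2\zeta$.*

*Proof.* We first bound derivatives in the variables $(x,\bar y)$, uniformly in $\ell$ and $B$. Below, $C$ denotes absolute constants.

View the $w_i$ as the success probabilities of independent trials. Then $\pi_t$ is the probability that the last success has index $t-1$, so $\sum_t\pi_t\le1$. Let $F=\sum_tc_t\pi_t$ with constants $|c_t|\le1$. This function is multilinear in $w$, and for $i<i'$,
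$$\Big|\frac{\partial F}{\partial w_i}\Big|\le2q_i,\qquad\Big|\frac{\partial^2F}{\partial w_i\partial w_{i'}}\Big|\le2q_{ii'},$$
where $q_i=\prod_{l>i}(1-w_l)$ and $q_{ii'}=\prod_{l>i,\,l\ne i'}(1-w_l)$. By considering the last success and the last two successes, we get
$$\sum_iw_iq_i\le1,\qquad\sum_{i<i'}w_iw_{i'}q_{ii'}\le1.$$

Each $w_i$ is nonnegative with bounded Hessian, so $\|\nabla w_i\|^2\le Cw_i$. The $w_i$ depend on disjoint blocks. It follows that $\|\nabla F\|^2\le4C$, and that the off-diagonal blocks of $\nabla^2F$ have total squared Frobenius norm at most $8C^2$. The diagonal blocks have operator norm at most $2\|\nabla^2w_i\|_{\rm op}$. Choosing the signs $c_t$, we obtain for every unit direction $e$
$$\sum_t\big(|\partial_e\pi_t|+|\partial_e^2\pi_t|\big)\le C. \tag{8}$$

*Part 2.* We have $\nabla_xH_t\in\{-cu_t:0\le c\le1\}$ and $\|\nabla_yH_t\|\le2C/(\zeta\Lambda)$. Choose $\Lambda$ so that the latter is at most $\zeta/2$. Part 2 follows.

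*Part 1.* By (8) and the product rule, the last sum in (7) has gradient and Hessian bounded by some $C_1=C_1(\zeta)$. Let $c_0=\frac12\min_{[1/4,3/4]}\psi'$ and $\Gamma=\max\{1,(C_1+2\Lambda)/c_0\}$. In each single block $x$ or $\bar y_t$, the nonquadratic part of $G$ has gradient bounded by some $C_2=C_2(\zeta)$. Take $B=(C_2+1)/\zeta$.

The first line of (7) has a bounded block-diagonal Hessian, and passing from $\bar y$ to $y$ only reduces derivatives. So $G$ is $C_0$-smooth for a suitable $C_0$, and the same holds for $H_t$ by (8). Also $G(0)\le0$ and $G\ge-\Gamma\ell-2(1+\Lambda)/\zeta$. This proves Part 1.

*Part 3.* Note that $\nabla_{y_t}=\Lambda^{-1}\nabla_{\bar y_t}$. If $\|x\|\ge B$ or some $\|\bar y_t\|\ge B$, the quadratic term gives $\|\nabla G\|\ge1$. Otherwise all radial cutoffs equal one near $z$.

If some $\langle v_i,\bar y_i\rangle\in[1,2]$, then
$$\langle v_i,\nabla_{\bar y_i}G\rangle\le2\Lambda\zeta+C_1-c_0\Gamma\le-\Lambda,$$
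and again $\|\nabla G\|\ge1$. Otherwise every $w_i$ is locally constant, with value $0$ or $1$. Since $w_\ell=0$, exactly one $\pi_t$ equals one, and for this $t$ we have $\langle v_t,\bar y_t\rangle<1$. Two cases remain.

- If $\langle u_t,x\rangle\le2$, then (6) and $\psi',\phi\ge0$ give $\langle u_t,\nabla_xG\rangle\le-(1-2\zeta)$.
- If $\langle u_t,x\rangle>2$, then $P_{u_t}(x)=1$, and (6) gives $\langle v_t,\nabla_{\bar y_t}G\rangle\le-\Lambda(1-2\zeta)$.

In both cases $\|\nabla G\|\ge1-2\zeta$. $\square$

### B.2 The Objective, the Noise and the Errors

Set
$$\mu=\frac{\epsilon}{(1-3\zeta)\sqrt{k+1}},\qquad\bar s=\frac\sigma\mu.$$
Then $\mu\le2\epsilon$, $\bar s\ge1$ and $(1+2\zeta)\mu\le\rho$. In this appendix, $S$ and $R_j$ are defined by (3) with $\bar s$ in place of $s$. For $1\le j\le k$, let
$$r_j=\frac{2C_0\mu R_j}L,\qquad\ell_j=\Big\lfloor\frac{L\Delta}{4kC_0^2\mu^2R_j}\Big\rfloor.$$
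Assume for now that $\ell_1\ge1$, so that every $\ell_j\ge1$.

Let $G_j$ be a chain of length $\ell_j$, with terms $H_{j,t}$. Draw all secrets independently and uniformly from $\{\pm D^{-1/2}\}^D$ or $\{\pm p^{-1/2}\}^p$, and draw an independent uniform sign $\theta$. Define
$$f(z_0,z_1,\dots,z_k)=\frac L4z_0^2-\theta\mu z_0+\sum_{j=1}^k\mu r_jG_j(z_j/r_j),\qquad z_0\in\mathbb R.$$
By Lemma 3, $f$ is $L/2$-smooth and $f(0)-\inf f\le\mu^2/L+\Delta/2\le\Delta$. We take $D\ge1+p\ell_k$, so that the total dimension $\mathcal D$ is at most $2kD$.

**Noise.** Let $\lambda=2\sigma/L$ and $f(W;\xi)=f(W)+\xi(W)$. Here $\xi$ is the centered Gaussian field, with smooth sample paths, whose covariance is
$$\mathbb E\,\xi(X)\xi(Y)=\frac{\sigma^2\lambda^2}{\mathcal D}\exp\Big(-\frac{\|X-Y\|^2}{2\lambda^2}\Big).$$

**Errors.** The *scale* of a query $(X,Y,\beta)$ is
$$\nu=\bar s\cdot\min\big\{1,\ \max\{1-\beta,\ \|X-Y\|/\lambda\}\big\}.$$
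For chain $j$, let $t_j$ be the largest $t\le\ell_j$ such that $w_{t-1}>0$ at $X_j/r_j$ or at $Y_j/r_j$. Define
$$V_0=-(1-\beta)\theta\mu,\qquad V_j=\mu\big[\nabla H_{j,t_j}(X_j/r_j)-\beta\nabla H_{j,t_j}(Y_j/r_j)\big],$$
each placed in its own block. Level $0$ is always *masked*. Level $j\ge1$ is masked if $\nu\le\zeta R_{j-1}/(3\sqrt k)$. The error is
$$E=-\sum_{j\text{ masked}}V_j.$$

**Lemma 4 (Validity of the instance).** *Assumptions 1 and 2 hold, and $\|E\|\le(1+2\zeta)\mu\le\rho$. The noise in a single-sample reply is Gaussian, with covariance at least $\frac{\mu^2\nu^2}{2\mathcal D}\mathrm{Id}$.*

*Proof.* Let $h=(X-Y)/\lambda$ and $q=e^{-\|h\|^2/2}$. Differentiating the kernel gives
$$\mathbb E\,\nabla\xi(X)\nabla\xi(Y)^\top=\frac{\sigma^2q}{\mathcal D}(\mathrm{Id}-hh^\top). \tag{9}$$
Thus $\mathbb E\|\nabla\xi(X)\|^2=\sigma^2$, and
$$\mathbb E\|\nabla\xi(X)-\nabla\xi(Y)\|^2=2\sigma^2\Big(1-q+\frac{q\|h\|^2}{\mathcal D}\Big)\le3\sigma^2\|h\|^2=\tfrac34L^2\|X-Y\|^2.$$
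Together with the $L/2$-smoothness of $f$, this proves Assumptions 1 and 2.

By (9), the covariance of $\nabla\xi(X)-\beta\nabla\xi(Y)$ is at least $\frac{\sigma^2}{\mathcal D}(1+\beta^2-2\beta q)\,\mathrm{Id}$. The covariance bound follows from
$$1+\beta^2-2\beta q\ge\max\{(1-\beta)^2,\,1-q^2\}\ge\tfrac12(\nu/\bar s)^2.$$

For the error, we claim that
$$\|V_j\|\le\mu\min\{1+\zeta,\ 3\nu/R_j\}\qquad(0\le j\le k). \tag{10}$$
This is immediate for $j=0$. For $j\ge1$, Lemma 3(2) gives the first bound, which implies the second when $\nu=\bar s$. When $\nu<\bar s$, smoothness and $\|\nabla H_{j,t}\|\le2$ give
$$\|V_j\|/\mu\le C_0\|X-Y\|/r_j+2(1-\beta)\le\nu/R_j+2\nu/\bar s\le3\nu/R_j.$$

The masked levels form an initial segment $\{0,\dots,J\}$. For $j<J$, level $j+1$ is masked, so (10) gives $\|V_j\|\le\zeta\mu/\sqrt k$. These vectors are orthogonal, and there are at most $k$ of them. Hence $\|E\|\le\zeta\mu+\|V_J\|\le(1+2\zeta)\mu$. $\square$

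### B.3 Progress along a Chain

Let $c_1=1/(32B^2)$. By Hoeffding's inequality, a fixed point touches a random $u_t$ with probability at most $e^{-c_1D}$. It touches a random $v_t$ with probability at most $e^{-c_1p}$. Put
$$\delta=\frac\zeta{3k},\qquad N_j=\Big\lfloor\frac{c_1\delta\zeta^2R_{j-1}^2}{288k^2}\Big\rfloor.$$
Given a budget $N$, choose $p$ and then $D\ge1+p\ell_k$ large enough that
$$2\ell_k(N+1)e^{-c_1p}\le\delta,\qquad2N_1\le e^{c_1D/2},\qquad c_1\delta D\ge4\log2. \tag{11}$$

**Lemma 5 (Slow progress).** *Suppose $N+1\le\frac12\ell_j(N_j+1)$. For any algorithm with $N$ queries, $\widehat W_j/r_j$ touches the last secret $v_{\ell_j}$ of chain $j$ with probability at most $3\delta$.*

*Proof.* Condition on the algorithm's coins, on $\theta$ and on the secrets of the other chains. Treat the output as query $N+1$, and write $\ell=\ell_j$. A query touches a secret if $X_j/r_j$ or $Y_j/r_j$ does.

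Define an *ideal run*, using the same samples and a counter $t$ that starts at $1$. At counter $t$, the reply and its error are computed as if $w_i$ and $Q_{v_i}$ were identically zero for all $i\ge t$. In particular $\pi_i\equiv0$ for $i>t$. After the reply, the counter increases by one if the query touched $u_t$. The run stops if the counter reaches $\ell+1$.

*Step 1: the ideal run is faithful.* Replies at counters below $i$ do not involve $v_i$. At counter $i$, they involve $v_i$ only in the term multiplied by $P_{u_i}$, and hence only for the query that increases the counter. So the sequence of queries issued at counters at most $i$ is independent of $v_i$.

By (11), with probability at least $1-\delta$ there is no $i$ for which such a query touches $v_i$. On this event, induction on the queries shows that the real and ideal runs agree until the ideal run stops.

*Step 2: each stage is usually long.* Condition on the ideal history at the moment the counter becomes $t$, and on $u_i,v_i$ for $i<t$. The secret $u_t$ is still uniform. Define two joint laws for $u_t$ and the next $N_j$ queries and replies, padding with dummy queries if necessary.

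- Under $\mathbb P$, freeze the counter and delete the term containing $P_{u_t}$. The queries agree with the ideal run up to and including the first one that touches $u_t$.
- Under $\mathbb Q$, also delete $H_{j,t}$ from both the objective and the error. The queries are then independent of $u_t$.

If level $j$ is masked, the reply has the same conditional law under $\mathbb P$ and $\mathbb Q$. Indeed, if $t_j=t$, the error cancels the contribution of $H_{j,t}$. If $t_j<t$, then $w_{t-1}$ vanishes at both query points. Its gradient vanishes there too, since $w_{t-1}\ge0$, and hence so does $\nabla H_{j,t}$.

If level $j$ is not masked, the two conditional laws are Gaussians with a common covariance, and their means differ by at most $2\mu$. By Lemma 4, their Kullback–Leibler divergence is at most
$$\frac{4\mathcal D}{\nu^2}\le\frac{72k^2D}{\zeta^2R_{j-1}^2}. \tag{12}$$
The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le c_1\delta D/4$.

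Let $\mathcal A$ be the event that one of these $N_j$ queries touches $u_t$. Then $\mathbb Q(\mathcal A)\le2N_je^{-c_1D}\le e^{-c_1D/2}$. Data processing, applied to the indicator of $\mathcal A$, gives
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{c_1D/2}\le\delta.$$

*Step 3: counting stages.* Call a stage *short* if it is completed in at most $N_j$ queries. By Step 2, the expected number of short stages is at most $\delta\ell$. Completing all stages within $N+1$ queries requires at least $\ell/2$ short ones. By Markov's inequality, this has probability at most $2\delta$.

If the stages are not all completed and the event of Step 1 holds, the real output does not touch $v_\ell$. $\square$

*Proof of Theorem 2.* We first prove $N^\star>s^2/64$. In one dimension, take
$$f(z;\xi)=\frac L2z^2-(4\epsilon\theta+\sigma\xi)z,\qquad\xi\sim\mathcal N(0,1),\qquad E=0.$$
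The initial gap is $8\epsilon^2/L\le\Delta$. Each sample contributes divergence at most $32/s^2$ between the two signs. If $N\le s^2/64$, Pinsker's inequality bounds the total variation between the transcripts by $1/2$. The two gradients differ by $8\epsilon$ everywhere, so the expected gradient norm, averaged over $\theta$, is at least $2\epsilon$.

If $\ell_1=0$, then $L\Delta S<4kC_0^2\mu^2R_1S=4kC_0^2\sigma^2$. Since $S\ge s^{\alpha_k}/4$, this gives $\kappa s^{\alpha_k}\le16kC_0^2s^2$, and the bound just proved suffices.

Otherwise, use the instance of Section B.2 and suppose that $N+1\le\frac12\min_j\ell_j(N_j+1)$. By Lemmas 3 and 5, with probability at least $1-\zeta$, each of the $k$ chain blocks of $\nabla f(\widehat W)$ has norm at least $(1-2\zeta)\mu$.

Level $0$ is always masked, so the output and the secrets are jointly independent of $\theta$. For all real $x,y$, the triangle inequality gives
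$$\mathbb E_\theta\sqrt{(x-\theta\mu)^2+y^2}\ge\sqrt{\mu^2+y^2}.$$
Consequently,
$$\mathbb E\|\nabla f(\widehat W)\|\ge(1-\zeta)(1-2\zeta)\,\mu\sqrt{k+1}>\epsilon,$$
and some fixed choice of the secrets and of $\theta$ defeats the algorithm. Using $R_{j-1}^2/R_j=S$ and $\mu\le2\epsilon$, we obtain
$$2N^\star\ge N^\star+1>\tfrac12\min_j\ell_j(N_j+1)\ge c_\gamma k^{-4}\frac{L\Delta}{\mu^2}S\ge\frac{c_\gamma}{16}k^{-4}\kappa s^{\alpha_k}.$$
Combining the two lower bounds proves the stated inequality. The conditions (11) can be met in polynomial dimension.

Finally, if $\epsilon<\rho$, take $f(z)=\frac L2z^2-\theta\mu z$ with $\mu=\min\{\rho,2\epsilon\}$ and $E=(1-\beta)\theta\mu$. No reply depends on $\theta$, so the expected gradient norm, averaged over $\theta$, is at least $\mu>\epsilon$. $\square$

## C Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Fix a small margin $\gamma'$, and apply Theorem 1 with
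$$\epsilon=\frac{\sqrt k\rho}{1-\gamma'}+CN^{-1/(2+\alpha_k)}.$$
Since $K\le N^{1/3}$ and $1\le\alpha_k\le2$, the algorithm uses at most $N$ samples once $C$ and $N$ are large, uniformly in $k$. This gives the upper bound in Part 1. Moreover,
$$\frac13-\frac1{2+\alpha_k}=\frac{\alpha_k-1}{3(2+\alpha_k)}\in\Big[\frac{2^{-k}}{12},\,2^{-k}\Big]. \tag{13}$$
Taking $k=\lceil\log_2\log N\rceil$ proves Part 2.

Conversely, let $(\epsilon_0,A)$ be achievable with $A\le(1-2\gamma')\sqrt{k+1}$. Achievability is preserved when $\epsilon_0$ increases, so it suffices to treat $\epsilon_0>0$. Put
$$\epsilon=\frac{\epsilon_0}{\gamma'},\qquad\rho=\frac{\epsilon}{(1-\gamma')\sqrt{k+1}}.$$
Then $\epsilon_0+A\rho\le\epsilon$. Either $\epsilon>\min\{\sigma/2,\sqrt{L\Delta/8}\}$, or Theorem 2 applies. In both cases,
$$\epsilon_0\ge c\,k^{-4/3}N^{-1/(2+\alpha_k)},$$
with $c$ independent of $k$ and $N$. This completes Part 1. For Part 3, take $k=\lfloor(1-\gamma)\log_2\log N\rfloor$ and $\gamma'=\gamma/4$. Then $2^{-k}\ge(\log N)^{\gamma-1}$, and (13) gives the claim. $\square$

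*Proof of Corollary 3.* For the upper bound, a level-$1$ measurement has error at most $\rho$, and a difference has error at most $2\rho$. The proof of Lemma 1 then holds with $\sqrt{4k-3}\,\rho$ in place of $\sqrt k\rho$. The rest of Appendix A is unchanged.

For the lower bound, choose $\gamma$ with $\epsilon\le2(1-\gamma)\sqrt k\rho$. Remove the coordinate $z_0$ and set $\mu=\epsilon/((1-3\zeta)\sqrt k)$. Then $\mu\le2\epsilon$ and $(1+2\zeta)\mu\le2\rho$. Give the two gradients the errors $E/2$ and $-E/2$, where $E$ is the error of the query $(X,Y,1)$ in Section B.2.

Observing both gradients is equivalent to observing their difference and their sum. The difference is the reply already analyzed. The sum has no error. Its noise is independent of the noise in the difference, because (9) is symmetric. Its covariance is
$$\frac{2\sigma^2}{\mathcal D}\big[\mathrm{Id}+q(\mathrm{Id}-hh^\top)\big]\succeq\frac{\sigma^2}{\mathcal D}\mathrm{Id},$$
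since $q(1-\|h\|^2)\ge-2e^{-3/2}>-\frac12$.

Deleting $H_{j,t}$ moves the mean of the sum by at most $4\mu$. This adds at most $8\mathcal D/\bar s^2$ to the divergence per query, which is smaller than the right side of (12). Lemma 5 therefore holds with $576$ in place of $288$ in the definition of $N_j$.

The $k$ chains now give $\mathbb E\|\nabla f(\widehat W)\|\ge(1-\zeta)(1-2\zeta)\mu\sqrt k>\epsilon$. The bound $s^2/64$ and the case $\ell_1=0$ are unchanged. $\square$
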